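# How Local Can Community Detection Be? Tight Exponents for Membership Queries in Sparse Block Models with Few Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathi, Molla and Pandurangan gave a distributed algorithm that finds the community of a source node in the stochastic block model. Their algorithm explores the whole graph. We determine how much exploration is needed for a single bit of its output: whether a second given node lies in the source's community.

We consider a fixed number $r$ of equal blocks, average degree $d\le n^{o(1)}$, and signal strength $\lambda=(p-q)/(p+(r-1)q)=d^{-\theta+o(1)}$. We assume that $d\to\infty$, or that $r=2$ and $d$ exceeds a large constant. Only the two given nodes start awake. For $\theta<1/4$, the optimal number of messages is $n^{1/(2-4\theta)+o(1)}$. For $\theta\ge1/4$, at least $n^{1-o(1)}$ messages are necessary. Polynomial savings therefore end at $d\lambda^4=1$, well inside the region $d\lambda^2>1$ where the communities can be detected from the whole graph.

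The lower bound holds for every adaptive algorithm that reads adjacency lists, whatever its running time. Its main tool is an inequality showing that adaptivity costs only a polylogarithmic factor per degree in an expansion of the likelihood ratio.

## I. Introduction

The stochastic block model (SBM) is the standard random graph model for community detection, and much is known about what can be recovered when the whole graph is available [1]. In a large network, however, one often cares about a few nodes and would like to examine only a small part of the graph.

Fathi, Molla and Pandurangan [8] proposed a distributed algorithm, CDRW, that starts at a source node and uses the local mixing of a random walk to find the source's block. Let $p$ and $q$ be the edge probabilities within and between the $r$ blocks. For $p=\Omega(\log n/n)$ and $q=o(p/(r\log(n/r)))$, their Theorem 5 states bounds of $O(\log^4n)$ rounds and $\tilde O(nd)$ messages, where $d$ is the average degree.

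Informing an entire block takes at least $n/r-1$ messages. So, for fixed $r$ and small $d$, a substantially cheaper method must answer only for the nodes it is asked about. One would also like to weaken the condition on $q$. This paper determines how far these two improvements can be made together.

### A. Our Contributions

We study the *membership problem*: given nodes $s$ and $s'$, decide whether they are in the same block. Let $\lambda=(p-q)/(p+(r-1)q)$. Throughout, $r$ is fixed and $2\le d\le n^{o(1)}$.

**A lower bound (cf. Theorem 8).** Fix $\theta\in(0,1/4]$ and $\epsilon>0$. Suppose that $\lambda\le d^{-\theta}$ if $r=2$, or that $\sqrt r\,\lambda\le d^{-\theta}$ if $r\ge3$. Then an algorithm that reads $n^{1/(2-4\theta)-\epsilon}$ adjacency lists has only $o(1)$ advantage over guessing. It cannot even distinguish the input from an Erdős–Rényi graph.

**A matching algorithm (cf. Theorem 10).** If $\lambda\ge d^{-\theta}$ for a fixed $\theta<1/4$, then $O(\log n/\log d)$ CONGEST rounds and $n^{1/(2-4\theta)+o(1)}$ expected messages suffice, with error $O(1/\sqrt d)+o(1)$. The algorithm is a form of the sphere comparison of Abbe and Sandon [2].

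These bounds give the exact exponent when $d\to\infty$, and also when $r=2$ and $d$ is a large constant (cf. Theorem 11). Under the condition on $q$ in [8], the cost is $n^{1/2+o(1)}$. As $q$ grows, the exponent rises and reaches $1$ at $d\lambda^4=1$. From there on, the message bound of [8] cannot be improved by a polynomial factor, even for one bit of output.

For example, take $r=2$, $d=\ln^4n$ and $\lambda=1/\ln n$. Since $d\lambda^2\gg\log n$, the whole partition can be recovered exactly in polynomial time [1]. Yet one membership question requires reading $n^{1-o(1)}$ lists.

The exponent has a simple interpretation. Two balls of size $Q=d^t$ are joined by roughly $Q^2/n$ edges. The blocks of their centers shift this count by a fraction of about $\lambda^{2t}=Q^{-2\theta}$. The shift exceeds the standard deviation when $Q^{2-4\theta}>n$. The difficulty is to prove that no other exploration does better, although an algorithm may see polynomially many cycles and steer its search by them.

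### B. Model, Definitions, and Preliminaries

**1) Graph Model.** The vertex set $[n]$ is split uniformly at random into $r$ blocks of size $N=n/r$. Let $\sigma(v)\in\mathbb Z_r$ be the block of $v$. Edges are independent, with probability $p$ inside blocks and $q<p$ between blocks. Put
$$d=N(p+(r-1)q),\qquad \omega(a,a')=r\,\mathbf 1[a=a']-1 .$$
Then $uv$ is an edge with probability $\frac dn(1+\lambda\omega(\sigma(u),\sigma(v)))$. In particular, $p\le rd/n$.

We also use $p^*=-\ln(1-p)$ and $q^*=-\ln(1-q)$, and define $d^*,\lambda^*$ from them as $d,\lambda$ are defined from $p,q$. We have $d\le d^*=d(1+O(p))$ and $\lambda^*=\lambda(1+O(p))$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**2) Computing Models.** All algorithms know $n,r,p,q$. Their *error* is the larger of the two error probabilities conditioned on $\sigma(s)=\sigma(s')$ and on $\sigma(s)\ne\sigma(s')$.

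*Distributed model.* Nodes know their neighbors' IDs and communicate along edges in synchronous rounds. Only $s$ and $s'$ start awake. Any other node wakes when it first receives a message, as in the search that CDRW runs from a source. In CONGEST, messages have $O(\log n)$ bits.

*Probe model.* A probe names any vertex and returns its adjacency list. Probes may be adaptive and randomized, and computation is free. A distributed algorithm that sends $m$ messages, of any size, can be simulated with $m+2$ probes by probing each node when it wakes.

### C. Flow Preliminaries

Orient the edges of a loopless multigraph arbitrarily. A *flow* assigns elements of $\mathbb Z_r$ to the edges so that inflow equals outflow at each vertex. Given edge weights $x_e\ge0$, the weight of a flow is the product of the weights on its support. Let $Z(x)$ be the total weight of all flows, including the zero flow.

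For a vertex labeling $\tau$ and an edge $e=uv$, write $\omega_e=\omega(\tau_u,\tau_v)$. The function $\omega(a,a')$ is the sum of the nontrivial characters of $\mathbb Z_r$ at $a-a'$. Hence, for independent uniform labels and any edge set $\Gamma$,
$$\mathbb E\prod_{e\in\Gamma}\omega_e=\#\{\text{flows with support exactly }\Gamma\}.\tag{1}$$

Set $b=1$ if $r=2$, and $b=r$ otherwise. Two parallel edges count as a cycle.

**Lemma 1.** *If all $x_e\le1$, then $\ln Z(x)\le\sum_{\text{cycles }C}\prod_{e\in C}(bx_e)$.*

*Proof.* For $r=2$, the support of a flow is an edge-disjoint union of cycles. So $Z(x)\le\prod_C(1+\prod_{e\in C}x_e)$.

For general $r$ we use the random-cluster representation [10]. By (1), $Z(x)=\mathbb E\prod_e(1-x_e+rx_e\mathbf 1[\tau_u=\tau_v])$. This equals $\mathbb E\,r^{\mathrm{cyc}(A)}$, where $A$ contains each edge $e$ independently with probability $x_e$, and $\mathrm{cyc}(A)$ is the dimension of its cycle space.

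Insert the edges one at a time. Inserting $e=uv$ multiplies $Z$ by $1+(r-1)x_e\pi$, where $\pi$ is the probability that $A$ connects $u$ to $v$ under the law tilted by $r^{\mathrm{cyc}(A)}$. Adding one edge to $A$ raises $\mathrm{cyc}(A)$ by at most one. So a given path $P$ lies in $A$ with tilted probability at most $\prod_{f\in P}(rx_f)$. Sum over paths and over insertions. Each cycle is counted once, at its last edge. ∎

## II. Related Works

With access to the whole graph, the threshold for recovering two blocks better than chance at constant degree is the Kesten–Stigum bound $d\lambda^2=1$ [15, 16]. Distributed algorithms other than CDRW include label propagation [7] and averaging dynamics [4], in which every node takes part. Basu et al. [3] study a query budget for recovering all labels through a noisy oracle, which is a different task.

Goldreich and Ron [13] proved the birthday lower bound $\Omega(\sqrt n)$ for testing bounded-degree graphs. The closest earlier work is that of Chiplunkar, Kapralov, Khanna, Mousavifar and Peres [6]; see also Yoshida [19]. They show that detecting planted parities with noise rate $\eta$ on a random regular graph of constant degree takes $n^{1/2+\Omega(\eta)}$ queries. They deduce a similar bound for testing clusterability. Their Fourier expansion over cycles is a precursor of our flow expansion.

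Clustering oracles for worst-case clusterable graphs [12] have upper bounds of a similar form, most recently in the work of Kapralov, Kochetkova and Wrzos-Kaminska [14]. These results leave the constant in the exponent undetermined. To our knowledge, neither the exact exponent for the SBM nor the point where it reaches $1$ was known.

Abbe and Sandon [2] introduced the test that counts edges between two spheres. Their analysis assumes, among other conditions, one that reads $d\lambda^4>4$ in our notation. Our lower bound shows that the fourth power is not an artifact of that method. A fourth power also governs the unbalanced bipartite block model [9].

Our inequality for adaptive sampling is related to the Fourier growth bounds for decision trees of Tal [18] and of Sherstov, Storozhenko and Wu [17], and to the martingale induction of Girish, Tal and Wu [11]. We need sparse variables, arbitrary coefficients, and a bound in terms of the set actually explored. Normalizing by both realized and conditional variances follows Bercu and Touati [5].

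## III. Lower Bound for Community Membership

**Outline of the Proof.** We view the exploration as a growing forest together with *collisions*, which occur when a vertex is reached again. The likelihood ratio against an Erdős–Rényi graph is a polynomial in centered collision indicators. We bound its square by a sum of squared coefficients, even under adaptivity. Squaring replaces $\lambda$ by $\lambda^2$ and leaves a positive sum over flows. Lemma 1 reduces this to a sum over cycles, which we bound using the geometry of the forest.

Fix $\theta\in(0,1/4]$ and $\epsilon>0$, and assume $b\lambda^2\le d^{-2\theta}$. Consider an algorithm making at most $Q$ probes, where $1\le Q\le n^{1/(2-4\theta)-\epsilon}$. Put
$$M=\lceil Qd\ln n\rceil,\qquad D=\lceil2\ln^2n\rceil,\qquad \lambda'=\frac{\lambda^*}{1-1/\ln n}.$$
For large $n$ we have $\lambda'<1$. We can also fix constants $\theta'\in(0,\theta)$ and $\delta>0$ such that, for large $n$,
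$$M\le M^{2-4\theta'}\le n^{1-\delta}.\tag{2}$$

### A. The Sampling Process

The process creates *samples* $1,\dots,M$ in order. Depending on what has been observed so far, sample $i$ is made either a root or the child of an earlier sample. Let $F$ be the resulting forest.

A root receives a uniform label $\tau_i\in\mathbb Z_r$. A child of $j$ receives label $a$ with probability $(1+\lambda'\omega(\tau_j,a))/r$. A vertex $v_i$ is then drawn uniformly from block $\tau_i$, and only $v_i$ is observed. Sample $i$ is *fresh* if $v_i$ has not appeared before. Otherwise it *collides* with the unique fresh sample $j<i$ having $v_j=v_i$.

The process simulates the algorithm as follows.

1. Samples $1$ and $2$ are roots and represent $s$ and $s'$.
2. To probe a vertex $v$ that has appeared, create a Poisson$(d^*)$ number of children of its fresh sample. Each of them is independently made a root instead, with probability $1/\ln n$. These choices are hidden from the algorithm.
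3. To probe an ID that has not appeared, create roots until one is fresh. Give that ID to its vertex and apply step 2.

Vertices first seen in step 2 receive uniformly random unused IDs. This amounts to a random relabeling of the vertices, which preserves the model.

In step 2, each vertex $u$ is drawn an independent Poisson number of times, with mean $p^*$ if $\sigma(u)=\sigma(v)$ and $q^*$ otherwise. For each unprobed $u\ne v$, declare $uv$ an edge if $u$ is drawn at least once. Pairs with a previously probed endpoint have already been decided. The answers therefore have exactly the SBM distribution.

We abort if $v_1=v_2$, if more than $M$ samples are needed, or if the next sample would have depth greater than $D$. After aborting or halting, we fill the remaining steps with roots.

The *record* consists of $v_1,\dots,v_M$ and the coins of the algorithm and the simulator. Let $\mathcal F_i$ be generated by the coins and $v_1,\dots,v_i$. The parent of sample $i$, if any, is $\mathcal F_{i-1}$-measurable. Let $\mathbb P_0$ be the law of the record when the $v_i$ are instead independent and uniform. Under $\mathbb P_0$, the simulated graph is Erdős–Rényi with edge probability $1-e^{-d^*/n}$.

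An abort has $\mathbb P_0$-probability $o(1)$. Indeed, $v_1=v_2$ has probability $1/n$, and the expected number of samples used is $O(Qd)=o(M)$. Under $\mathbb P_0$ the hidden choices in step 2 are independent of the algorithm's actions. So excessive depth has probability at most $M(1-1/\ln n)^D=o(1)$.

Let $W_i$ be the set of fresh samples before $i$. For $j\in W_i$, let $\xi_{ij}$ indicate that $i$ collides with $j$, and put
$$\zeta_{ij}=\xi_{ij}-\frac{\mathbf 1[i\text{ is fresh}]}{n-|W_i|},\qquad \omega_{ij}=\omega(\tau_i,\tau_j).$$
Write $\mathbb E_F$ for expectation over labels generated by the rule above on the fixed forest $F$. For $f\in\{1,\omega_{12}\}$, define
$$L_f=\mathbb E_F\Big[f\prod_{i=1}^M\Big(1+\sum_{j\in W_i}\zeta_{ij}\omega_{ij}\Big)\Big].\tag{3}$$

**Lemma 2.** *The record has density $L_1$ with respect to $\mathbb P_0$. Given $\tau_1=\tau_2$, its density is $L_1+L_{\omega_{12}}$. Given $\tau_1\ne\tau_2$, its density is $L_1-L_{\omega_{12}}/(r-1)$.*

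*Proof.* Condition on the earlier labels and vertices, and on $\tau_i$. The partition is uniform among those consistent with the earlier samples, so the unseen vertices are exchangeable. For $j\in W_i$, we have $v_i=v_j$ with probability $(1+\omega_{ij})/n$. The remaining probability is shared equally by the $n-|W_i|$ unseen vertices.

In both cases, $n$ times the probability of the observed $v_i$ is the $i$-th factor in (3). Multiply these factors and sum over the labels; impossible histories contain a zero factor. The two conditionings multiply the label law by $1+\omega_{12}$ and by $1-\omega_{12}/(r-1)$, respectively. ∎

### B. An Inequality for Adaptive Sampling

In this subsection, probability spaces are finite and $0/0=0$.

**Lemma 3.** *Let $h\ge2$, $\rho\ge0$ and $V\ge0$. Let $Y$ be real, with $Y=0$ if $V=0$. Suppose that random variables $\Delta$ and $U\ge0$ satisfy $\mathbb E\Delta=0$ and, pointwise, $\max(\Delta^2,\mathbb E\Delta^2)\le\rho U$. Then*
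$$\mathbb E\Big(\frac{(Y+\Delta)^2}{V+U}\Big)^h\le\Big(\frac{Y^2}{V}\Big)^h+(257h^2\rho)^h .$$

*Proof.* Put $z=Y^2/V$. By Cauchy–Schwarz, $(Y+\Delta)^2\le(z+\rho)(V+U)$. This proves the claim when $z\le256h^2\rho$.

Otherwise, put $x=\Delta/Y$, $u=U/V$ and $\eta=\rho/z<1/(256h^2)$. Then $\mathbb Ex=0$, and $\max(x^2,\mathbb Ex^2)\le\eta u$ pointwise. Let $g=u/(1+u)$ and $y=2hx(1-g)$, so that $y^2\le g/64$. We have
$$\Big(\frac{(1+x)^2}{1+u}\Big)^h=\Big(1+\frac{2x+x^2-u}{1+u}\Big)^h\le e^{y-hg/2}\le e^{y-g}.$$
It suffices to show that $\mathbb Ee^{y-g}\le1$.

If $\min u>1$, then $g>1/2>|y|$ and this is immediate. If $\min u\le1$, then $\mathbb Ex^2\le\eta\min u\le2\eta\,\mathbb Eg$. Therefore
$$|\mathbb Ey|=2h\,|\mathbb E[xg]|\le2h\sqrt{\mathbb Ex^2\,\mathbb Eg}\le\tfrac{\sqrt2}{8}\,\mathbb Eg .$$
Also $e^{y-g}\le(1+y+y^2)(1-g/2)\le1+y+y^2-\frac38g$. Take expectations and use $\frac{\sqrt2}8+\frac1{64}<\frac38$. ∎

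Now let $\mathcal U$ be a finite set. For $1\le i\le M$, let $\zeta_i\in\mathbb R^{\mathcal U}$ and $\beta_i\in[0,\infty)^{\mathcal U}$ be $\mathcal F_i$-measurable, with $\mathbb E[\zeta_i\mid\mathcal F_{i-1}]=0$. Suppose that, for every $y\in\mathbb R^{\mathcal U}$,
$$\max\big\{(y\cdot\zeta_i)^2,\ \mathbb E[(y\cdot\zeta_i)^2\mid\mathcal F_{i-1}]\big\}\le\sum_ey_e^2\beta_{i,e}.\tag{4}$$
For a deterministic array $g:\mathcal U^k\to\mathbb R$, define
$$Y_t(g)=\sum_{i_1<\dots<i_k\le t}\ \sum_{e_1,\dots,e_k}g(e_1,\dots,e_k)\prod_{a=1}^k\zeta_{i_a,e_a}.$$
Define $V_t(g)$ by the same formula, with $g^2$ in place of $g$ and $\beta$ in place of $\zeta$.

**Lemma 4.** *If $k\ge1$ and $h\ge\max\{2,\log_2(M|\mathcal U|)\}$, then*
$$\mathbb P\big[Y_M(g)^2>(1028h^2)^kV_M(g)\big]\le2^{-hk}.$$

*Proof.* We show by induction on $k$ that, for all $t\le M$, $V_t=0$ implies $Y_t=0$, and
$$\mathbb E(Y_t^2/V_t)^h\le\big(M|\mathcal U|(257h^2)^h\big)^k .$$
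For $k=0$ the ratio is at most $1$. For $k\ge1$, let $g_e$ be $g$ with its last argument fixed to $e$. The increments at time $t$ are
$$\Delta=\sum_eY_{t-1}(g_e)\,\zeta_{t,e},\qquad U=\sum_eV_{t-1}(g_e)\,\beta_{t,e}.$$
Put $\rho=\max_eY_{t-1}(g_e)^2/V_{t-1}(g_e)$. By (4), the increments satisfy the hypothesis of Lemma 3 conditionally on $\mathcal F_{t-1}$. In particular, $U=0$ forces $\Delta=0$.

Thus each step raises $\mathbb E(Y_t^2/V_t)^h$ by at most $(257h^2)^h\,\mathbb E\rho^h$. Bound the maximum in $\rho^h$ by the sum over $e$, apply the induction hypothesis, and sum over the steps. This completes the induction.

The resulting moment is at most $(514h^2)^{hk}$, and Markov's inequality finishes the proof. ∎

### C. Analysis of the Explored Graph

We work under $\mathbb P_0$. Let $H$ be the multigraph on the samples with three kinds of edges:

- the edges of $F$;
- a *collision edge* $ij$ whenever $\xi_{ij}=1$;
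- one *special edge* between samples $1$ and $2$.

Let $H_i$ be the part of $H$ on samples $1,\dots,i$, omitting a possible collision at step $i$. It is $\mathcal F_{i-1}$-measurable.

We use the following observation twice. Suppose that a path joins two samples of index at most $i$, where $i\ge2$, and uses no collision from step $i$ or later. Then it lies in $H_i$. Otherwise its largest sample would have two edges to smaller samples, whereas only the edge to its parent is available.

Put $\ell=\lfloor\delta\ln n/(4\ln(d\ln^2n))\rfloor$. Since $d\le n^{o(1)}$, we have $\ell\to\infty$.

**Lemma 5.** *There is a constant $c=c(\delta)\ge1$ such that the following hold w.h.p. For every sample $w$ and every $a\ge0$, the set $S$ of descendants exactly $a$ levels below $w$ satisfies:*

*(a) $|S|\le16d^a\ln n$;*

*(b) $S$ contains at most $8|S|M/n+4\ln n$ ends of collision edges, counted with multiplicity.*

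*Moreover:*

*(c) every connected subgraph of $H$ with at most $\ell$ edges has fewer than $c$ collision edges.*

*Proof.* Only $a\le D$ matters, so there are at most $M(D+1)=o(n^2)$ pairs $(w,a)$.

(a) Assign offspring counts in advance and reveal each when its sample is probed. The descendants of $w$ are then contained in a Poisson$(d^*)$ Galton–Watson tree that is independent of the past at the creation of $w$. Let $G_a$ be the size of its $a$-th generation, and let $\varphi_a(u)=\ln\mathbb E\exp(uG_a/(d^*)^a)$. Then
$$\varphi_0(u)=u,\qquad \varphi_{a+1}(u)=d^*\big(e^{\varphi_a(u/d^*)}-1\big).$$
Using $d^*\ge2$ and $e^y-1\le y+y^2$ on $[0,1]$, induction gives $\varphi_a(u)\le u+2u^2$ on $[0,1/4]$. So $\mathbb P[G_a>8(d^*)^a\ln n]\le2n^{-2}$. Finally, $(d^*)^a\le2d^a$ for $a\le D$. Take a union bound.

(b) Let $I_i$ indicate that step $i$ creates a collision with an end in $S$, and let $\pi_i=\mathbb E[I_i\mid\mathcal F_{i-1}]$. Then $\pi_i\le|S|/n+\mathbf 1[i\in S]M/n$, so $\sum_i\pi_i\le2|S|M/n$. The process $\exp\sum_i(I_i-2\pi_i)$ is a supermartingale. Hence $\sum_iI_i\le4|S|M/n+2\ln n$ except with probability $n^{-2}$. Each collision has two ends, and a union bound gives (b).

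(c) By (a) and (b), the degrees in $H$ are at most $d\ln^2n$. So all balls of radius $\ell$ have size at most $n^{\delta/2}$.

Say that step $i\ge w$ *strikes* $w$ if the radius-$\ell$ ball around $w$ in $H_i$ has size at most $n^{\delta/2}$ and step $i$ creates a collision with an end in that ball. These balls increase with $i$. As in (b), the conditional probabilities of striking $w$ sum to at most $2n^{\delta/2}M/n\le2n^{-\delta/2}$. After each strike, the conditional probability of another is thus at most $2n^{-\delta/2}$. With $m=\lceil4/\delta\rceil$, w.h.p. no sample is struck $m$ times.

Let $c=2^m$, and suppose that a connected subgraph with at most $\ell$ edges has at least $c$ collisions. Delete its latest collision and keep a component with the most collisions, which has at least $2^{m-1}$. Do this $m$ times in all, and let $w$ be an end of a surviving collision. Each deleted collision has an end joined to $w$ by a path of length at most $\ell$ that uses only earlier collisions. By the observation above, all $m$ deleted collisions struck $w$. This is a contradiction. ∎

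Let $H^+$ be $H$ with an additional *virtual edge* between every pair of samples. Put $\kappa=\ln^{-6}n$.

**Lemma 6.** *Give forest edges weight $\nu=d^{-2\theta'}$, collision and special edges weight $r\kappa$, and virtual edges a common deterministic weight $\upsilon\le n^{-1+o(1)}$. W.h.p., the cycles of $H^+$ have total weight at most $2n^{-\delta/2}$.*

*Proof.* Let $\chi$ be the total weight of all directed paths in $H$, including those of length zero. We first bound $\chi$ on the event of Lemma 5.

Let $P_a$ be the matrix whose $(u,w)$ entry indicates that $w$ is the $a$-th ancestor of $u$. Put $A=\sum_{a=0}^D\nu^aP_a$. The forest path from $u$ to $v$, if there is one, has weight at most $(AA^{\mathsf T})_{uv}$.

Let $E$ have one row for each end of a collision or special edge, indicating the sample at that end. Let $J$ be the permutation matrix that swaps the two ends of each edge. A path alternates between forest paths and non-forest edges, so
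$$\chi\le\sum_{j\ge0}(r\kappa)^j\,\mathbf 1^{\mathsf T}A\,\big(A^{\mathsf T}E^{\mathsf T}JEA\big)^jA^{\mathsf T}\mathbf 1\le M\|A\|^2\sum_{j\ge0}\big(r\kappa\|EA\|^2\big)^j,\tag{5}$$
where $\|\cdot\|$ is the operator norm.

The matrices $P_a$ and $EP_a$ have entries in $\{0,1\}$ and at most one $1$ per row. Their squared norms are therefore their largest column sums. Since $4\theta'\le1$,
$$\nu^{2a}\min(d^a,M)\le M^{1-4\theta'}.$$
Lemma 5(a), (b) and inequality (2) now give
$$\nu^{2a}\|P_a\|^2\le16M^{1-4\theta'}\ln n,\qquad \nu^{2a}\|EP_a\|^2\le\frac{128M^{2-4\theta'}\ln n}{n}+4\ln n+1=O(\ln n).$$
Summing the norms over $a\le D$ gives $\|A\|^2=O(M^{1-4\theta'}\ln^5n)$ and $\|EA\|^2=O(\ln^5n)$. The series in (5) is thus $1+o(1)$, and $\chi\le n^{1-\delta+o(1)}$.

A cycle with $j\ge1$ virtual edges is determined by a sequence of $j$ paths in $H$. Such cycles have total weight at most $\sum_{j\ge1}(\upsilon\chi)^j\le n^{-\delta+o(1)}$.

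Any other cycle contains a collision, because $F$ together with the special edge is acyclic. Charge the cycle to its latest collision $ij$. The rest of it is a path in $H_i$. Let $\chi_{ij}$ be the total weight of paths from $i$ to $j$ in $H_i$. These cycles then have total weight at most $\sum_i\sum_{j\in W_i}\xi_{ij}\chi_{ij}$.

The conditional means of the steps of this sum add up to $\frac1n\sum_{i,j}\chi_{ij}\le\chi/n$. Stop just before they would exceed $n^{-2\delta/3}$. W.h.p. no stop occurs. By Markov's inequality, the stopped sum is at most $n^{-\delta/2}$ w.h.p. ∎

**Lemma 7.** *Under $\mathbb P_0$, $L_1\to1$ and $L_{\omega_{12}}\to0$ in probability.*

*Proof.* Fix $f\in\{1,\omega_{12}\}$ and expand (3) as $L_f=\mathbb E_Ff+\sum_{k\ge1}Y^{(k)}$, where $Y^{(k)}$ has degree $k$ in the $\zeta_{ij}$. Samples $1$ and $2$ are roots, so $\mathbb E_F\omega_{12}=0$. It remains to show that $\sum_kY^{(k)}\to0$ in probability.

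*Step 1: squaring the coefficients.* The *address* of a sample is the list of indices on the path from its root to it. The coefficient $\mathbb E_F[f\prod_a\omega_{i_aj_a}]$ is a deterministic function of the addresses involved. Let $\mathcal U$ be the set of pairs of possible addresses. Since depths are at most $D$, we have $M|\mathcal U|\le n^{2D+3}$.

Place $\zeta_{ij}$ and $\beta_{ij}=\xi_{ij}+2/n$ at the coordinate given by the addresses of $i$ and $j\in W_i$. Set all other coordinates to zero. Under $\mathbb P_0$, each $\zeta_{ij}$ has conditional mean zero.

If $i$ collides with $j$, then $(y\cdot\zeta_i)^2=y_j^2$. If $i$ is fresh, then Cauchy–Schwarz and $M\le n/4$ give $(y\cdot\zeta_i)^2\le\frac1n\sum_jy_j^2$. Each collision has probability $1/n$, so (4) holds.

Fix the coins and apply Lemma 4 with $h=\lceil(2D+3)\log_2n\rceil$. Put $K=1028h^2$, which is polylogarithmic in $n$. Let $V^{(k)}$ be the sum of squared coefficients associated with $Y^{(k)}$. W.h.p., $(Y^{(k)})^2\le K^kV^{(k)}$ for all $k\ge1$. By Cauchy–Schwarz,
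$$\Big(\sum_{k\ge1}Y^{(k)}\Big)^2\le\sum_{k\ge1}(2K)^kV^{(k)}.\tag{6}$$

*Step 2: passing to flows.* Expand each $\beta_{ij}$ in $V^{(k)}$. Each resulting term corresponds to a distinct set $\Gamma$ of $k$ collision or virtual edges, and carries a factor $2/n$ per virtual edge. If $f=\omega_{12}$, add the special edge to $\Gamma$.

The label law on $F$ has density $\prod_{e\in F}(1+\lambda'\omega_e)$ with respect to uniform labels. By (1),
$$\mathbb E_F\prod_{e\in\Gamma}\omega_e=\sum_\phi(\lambda')^{|F\cap\operatorname{supp}\phi|},$$
where $\phi$ ranges over the flows whose support outside $F$ is exactly $\Gamma$. Since $F$ is a forest, such a flow is determined by its values on $\Gamma$. So there are at most $r^{k+1}$ terms, and the square of the sum is at most $r^{k+1}$ times the sum of their squares.

Hence the right side of (6) is at most $(r/\kappa)(Z(x)-1)$, where $x$ is the following weighting of $H^+$. The table also defines a second weighting $x'$, in terms of the polylogarithmic quantity $R=2rK/\kappa$.

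| Edge | $x$ | $x'$ |
|---|---|---|
| forest | $(\lambda')^2$ | $(\lambda')^2R^{4c/\ell}$ |
| collision | $2rK$ | $\kappa$ |
| special | $\kappa$ | $\kappa$ |
| virtual | $4rK/n$ | $4rKR^{2c}/n$ |

*Step 3: moving weight off the collisions.* Consider a connected subgraph of $H^+$ with $k$ collision edges, $m$ forest edges and $j$ virtual edges. Deleting the virtual edges leaves at most $j+1$ components. In each component, take a walk that traverses every edge twice, and cut it into pieces of length at most $\ell$. By Lemma 5(c),
$$k\le c(j+1)+2c(m+k+1)/\ell .$$
For large $n$ we have $\ell\ge4c$, and so $k\le3c+2cj+4cm/\ell$. The $x$-weight of the subgraph is therefore at most $R^{3c}$ times its $x'$-weight.

Every flow splits uniquely into flows with connected supports. Thus $\ln Z(x)$ is at most the total $x$-weight of the nonzero flows with connected support, and
$$\ln Z(x)\le R^{3c}\,(Z(x')-1).\tag{7}$$

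*Step 4: summing over cycles.* Since $d\ge2$,
$$\ln R^{4c/\ell}=O\Big(\frac{\ln\ln n\,(\ln d+\ln\ln n)}{\ln n}\Big)=o(\ln d).$$
So on forest edges, $bx'_e\le d^{-2\theta+o(1)}\le\nu$. On all edges, $x'_e\le1$ and $bx'_e$ is at most a weight allowed in Lemma 6. Lemmas 1 and 6 give $\ln Z(x')\le2n^{-\delta/2}$ w.h.p. By (7), $Z(x)-1\le n^{-\delta/2+o(1)}$. Hence (6) is $o(1)$ w.h.p. ∎

We can now state the lower bound. The *view* of an algorithm consists of its coins and the answers to its probes.

**Theorem 8.** *Fix $r\ge2$, $\theta\in(0,1/4]$ and $\epsilon>0$. Let $2\le d\le n^{o(1)}$ and $b\lambda^2\le d^{-2\theta}$, where $b=1$ for $r=2$ and $b=r$ otherwise. Consider any algorithm making at most $n^{1/(2-4\theta)-\epsilon}$ probes. Its views on the following three inputs are within $o(1)$ of one another in total variation:*

1. *the SBM conditioned on $\sigma(s)=\sigma(s')$;*
2. *the SBM conditioned on $\sigma(s)\ne\sigma(s')$;*
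3. *the Erdős–Rényi graph with edge probability $1-e^{-d^*/n}=(1+o(1))d/n$.*

*For at most $n^{1/2-\epsilon}$ probes, the conclusion holds without the condition on $\lambda$.*

*Proof.* By Lemmas 2 and 7, both conditional densities of the record tend to $1$ in $\mathbb P_0$-probability. A law with density $L$ is at distance $\mathbb E_0(1-L)_+$ from $\mathbb P_0$, so both distances are $o(1)$. In particular, an abort has probability $o(1)$ under all three laws. Without an abort, the view is a function of the record.

The last statement is the usual birthday bound. Omit the conversion of children into roots and the depth limit, and take $\lambda'=\lambda^*$. Lemma 2 is unchanged. Now $M^2=o(n)$, so w.h.p. every sample is fresh and every factor in (3) is $1+O(M/n)$. The product is then $1+o(1)$ uniformly in the labels, and we conclude as before. ∎

## IV. Algorithm for Community Membership

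Fix $\theta\in[0,1/4)$ and assume $\lambda\ge d^{-\theta}$, so that $d\lambda^2\ge\sqrt d$. Let $\alpha=\lambda d=N(p-q)$. Let $t$ be the least integer with $(d\lambda^2)^{2t}\ge n\ln n$. Then $t=O(\log n/\log d)$ and
$$d^t\le d\,(n\ln n)^{1/(2-4\theta)}=n^{1/(2-4\theta)+o(1)}\le n^{1-\gamma}\tag{8}$$
for some constant $\gamma>0$ and all large $n$.

**Outline of the Algorithm.** We grow disjoint breadth-first trees from $s$ and $s'$. The last level of each tree is slightly biased toward the block of its root. We compare the number of edges between the two last levels with the number expected without any bias, as in [2].

**Algorithm in Detail.**

1. Set $S_0=\{s\}$ and $S'_0=\{s'\}$.
2. For $j=0,\dots,t-1$, the nodes of $S_j\cup S'_j$ notify their neighbors. An unvisited node joins $S_{j+1}$ if it hears from $S_j$. Otherwise it joins $S'_{j+1}$ if it hears from $S'_j$. It takes a sender from the corresponding set as its parent.
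3. Count the number $X$ of edges between $S_t$ and $S'_t$.
4. Answer "same" if and only if
$$T=\frac1r+\frac{nX/d-|S_t||S'_t|}{r\lambda\alpha^{2t}}>\frac12 .$$

### A. Analysis

Fix the partition. Let $x_j,x'_j\in\mathbb R^r$ count the nodes of $S_j$ and $S'_j$ in each block. Write $\bar x$ for a vector $x$ minus its average coordinate. Put $z_j=\bar x_j/\alpha^j$ and $z'_j=\bar x'_j/\alpha^j$.

**Lemma 9.** *With probability at least $1-800/\sqrt d-o(1)$, at most $d^t\ln\ln n$ nodes are visited, and $\|z_t-z_0\|$ and $\|z'_t-z'_0\|$ are both at most $0.11$.*

*Proof.* We have $\mathbb E|S_j|,\mathbb E|S'_j|\le d^j$. So the bound on visited nodes holds w.h.p. by Markov's inequality.

Expose the search one level at a time. Let $y_j=\sum_{i\le j}(x_i+x'_i)$. For a block $a$, put
$$H_a=q^*|S_j|+(p^*-q^*)x_j(a),$$
and define $H'_a$ likewise from $S'_j$ and $x'_j$. Given the past, $x_{j+1}(a)$ and $x'_{j+1}(a)$ are binomial, with means
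$$(N-y_j(a))(1-e^{-H_a})\qquad\text{and}\qquad(N-y_j(a))\,e^{-H_a}(1-e^{-H'_a}).$$

Holding $|S_j|$ and $|S'_j|$ fixed, view these means as functions of $(x_j(a),x'_j(a),y_j(a))$. They are the same functions for every block. While at most $d^t\ln\ln n$ nodes are visited, (8) shows that $H_a$, $H'_a$ and $y_j(a)/N$ are at most $n^{-\gamma+o(1)}$. Subtract $\alpha x_j(a)$ from the first mean and $\alpha x'_j(a)$ from the second. All partial derivatives of what remains are then at most $n^{-\gamma/2}$ in absolute value. Comparing pairs of blocks gives
$$\big\|\mathbb E[\bar x_{j+1}\mid\text{past}]-\alpha\bar x_j\big\|=O(n^{-\gamma/2})\big(\|\bar x_j\|+\|\bar x'_j\|+\|\bar y_j\|\big),\tag{9}$$
and the same bound for $\bar x'_{j+1}$.

Write $z_j-z_0$ as a martingale plus a predictable drift. A binomial's variance is at most its mean. So the martingale has second moment at most
$$\sum_{j\ge1}d^j/\alpha^{2j}\le1/(\sqrt d-1)\le4/\sqrt d .$$
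By Kolmogorov's maximal inequality, it and its counterpart for $z'_j$ both stay within $0.1$ of zero, except with probability $800/\sqrt d$.

On these events, we show inductively that $\|z_j\|,\|z'_j\|\le2$. We have $\|z_0\|,\|z'_0\|\le1$. While the bound holds, (9) and $\alpha\ge1$ show that the accumulated drift is $O(t^2n^{-\gamma/2})=o(1)$. This continues the induction and proves the lemma. ∎

The search has not exposed any pair in $S_t\times S'_t$. Given the search, $X$ is therefore a sum of independent indicators, with mean
$$\frac dn\big(|S_t||S'_t|+r\lambda\langle\bar x_t,\bar x'_t\rangle\big).$$
So $T$ has conditional mean $1/r+\langle z_t,z'_t\rangle$. We have $1/r+\langle z_0,z'_0\rangle=\mathbf 1[\sigma(s)=\sigma(s')]$. On the event of Lemma 9, the conditional mean is within $2(0.11)+0.11^2<1/4$ of this indicator.

On the same event, $\operatorname{Var}X\le(rd/n)|S_t||S'_t|$ gives
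$$\operatorname{Var}(T\mid\text{search})\le\frac{n(\ln\ln n)^2}{(d\lambda^2)^{2t}}=o(1).$$
By Chebyshev's inequality, the error is at most $800/\sqrt d+o(1)$.

### B. Complexity in the CONGEST Model

The search takes $t$ rounds, with messages carrying the level number. One more exchange identifies the edges between $S_t$ and $S'_t$. Convergecasts deliver $X$ and $|S_t|$ to $s$, and $|S'_t|$ to $s'$. If $X=0$, then $T\le1/2$ and $s$ answers "different". Otherwise $|S'_t|$ travels down the tree of $s'$, across a joining edge, and up to $s$.

All this takes $O(t)$ rounds and $O(1)$ messages per edge incident to a visited node. Each such edge ends a path of length at most $t+1$ from $s$ or $s'$. The expected number of these paths is $O(d^{t+1})$. With (8), we obtain the following.

**Theorem 10.** *Fix $r\ge2$ and $\theta\in[0,1/4)$. If $2\le d\le n^{o(1)}$ and $\lambda\ge d^{-\theta}$, then membership can be decided in CONGEST with error at most $800/\sqrt d+o(1)$. The algorithm takes $O(\log n/\log d)$ rounds and at most $n^{1/(2-4\theta)+o(1)}$ messages in expectation.*

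Combining the two bounds gives the main result.

**Theorem 11.** *Fix $r\ge2$. Let $d\le n^{o(1)}$ and $\ln(1/\lambda)/\ln d\to\theta$. Assume that $d\to\infty$, or that $r=2$ and $d\ge10^7$. Consider deciding membership with error at most $1/3$, in either the probe model or the distributed model of Section I-B.*

1. *If $\theta<1/4$, the optimal expected number of probes or messages is $n^{1/(2-4\theta)+o(1)}$.*
2. *If $\theta\ge1/4$, every such algorithm needs at least $n^{1-o(1)}$ probes or messages in expectation.*

*Proof.* For the upper bound, apply Theorem 10 with parameters decreasing to $\theta$.

For the lower bound with $\theta>0$, note that $b=d^{o(1)}$ under either assumption. So Theorem 8 applies with every positive parameter smaller than $\min(\theta,1/4)$. For $\theta=0$, use its last statement.

Finally, stop an algorithm when its cost reaches $n^\epsilon$ times its expectation. Both hypotheses have probability bounded away from zero, so this changes the error by $o(1)$. The lower bounds therefore hold for expected cost. ∎

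## V. Conclusion

For a fixed number of blocks and degree $d\to\infty$ with $d\le n^{o(1)}$, we determined the exponent of the cost of one membership question. The exponent is $1/2$ in the regime analyzed for CDRW, and it reaches $1$ at $d\lambda^4=1$. For two blocks, the same holds at every sufficiently large constant degree.

Three cases are not settled here. For $r\ge3$ and constant $d$, our bounds do not match, because Lemma 1 loses a factor $r$ per edge. We do not treat a growing number of blocks. We also do not cover distributed algorithms in which all nodes start awake and inspect their neighbor lists at no cost.
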